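# A Theory of Tracking under Low-Rank Distribution Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from a distribution that drifts at speed $\Delta$ while its risk function stays in an unknown $p$-dimensional space. The main example is a changing mixture of $p$ latent sources. For unstructured drift and VC-dimension $d$, the optimal long-run excess risk is of order $(d\Delta)^{1/3}$. We determine the minimax excess risk under low-rank drift up to universal constants, for all $d$, $p$, $\Delta$ and horizons $T$. The dimension $d$ can be replaced by $p$, at the price of a transient term $\sqrt{pd/T}$ times a logarithmic factor that we prove necessary. We also show that, even for two sources, this improvement is out of reach of polynomially many calls to an empirical risk minimization oracle.

## 1 Introduction

Data collected over time rarely keep a fixed distribution, but they often change in only a few ways. The users of a service may form a few populations whose proportions vary, or the environment may move gradually between recurring regimes. The learner typically knows neither the populations nor their proportions, and is not told which population produced an example. How fast can such an environment change before learning becomes impossible?

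Learning under drift was studied by Bartlett (1992) and Helmbold and Long (1994). In the agnostic case, Barve and Long (1997) and Long (1999) established the optimal rate $(d\Delta)^{1/3}$. Mohri and Muñoz Medina (2012) measured drift by the discrepancy, and Mazzetto and Upfal (2023) removed the need to know its magnitude. These guarantees are vacuous once $\Delta\ge 1/d$.

Several works exploit structure in the drift. Freund and Mansour (1997) considered motion at constant speed between two distributions. Bartlett, Ben-David and Kulkarni (2000) considered known restrictions on the sequence of concepts. In online label shift (Bai et al., 2022; Baby et al., 2023), the sources are the classes, so labeled examples reveal their source. The closest method for unknown structure is the long-term memory algorithm of Bousquet and Warmuth (2002). For finite classes, its guarantee removes $d$ from the long-run error, but only after a time exponential in the number of sources (Section 5).

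Low rank also appears in prediction with expert advice (Hazan et al., 2016; Koren and Livni, 2017). There, the realized losses have low rank and the comparator is fixed. Here, only the expected losses have low rank and the comparator moves. In contextual low-rank bandits (Lee et al., 2023; Jedra et al., 2024), the identity of each context is observed.

This paper determines the minimax rate for low-rank drift. To our knowledge, the question has not been formulated in this generality, and the rate was unknown even for two latent sources. The result implies that excess risk $\epsilon$ is achievable at a drift speed of order $\epsilon^3/p$, whatever the value of $d$, after $\widetilde O(pd/\epsilon^2)$ rounds.

Section 2 formulates the problem. Section 3 treats a known subspace. Section 4 gives our algorithm and the matching lower bound. Section 5 examines other approaches and states the oracle lower bound.

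## 2 Preliminaries

### 2.1 Definitions and notation

Let $\mathcal Z$ be an example space, $\mathcal H$ a hypothesis set, and $\ell\colon\mathcal H\times\mathcal Z\to\{0,1\}$ a loss. We assume that $\{\ell(h,\cdot):h\in\mathcal H\}$ has VC-dimension at most $d\ge1$, and we make the usual measurability assumptions. For a function $v$ on $\mathcal H$, write
$$\|v\|=\sup_h|v(h)|,\qquad \operatorname{dist}(v,V)=\inf_{v'\in V}\|v-v'\|.$$
The letters $c,C$ denote positive universal constants that may change between occurrences.

The examples $z_t\sim\mathcal D_t$, $t=1,\dots,T$, are independent, and the distributions are fixed in advance. The risk at time $t$ is $R_t(h)=\mathbb E\,\ell(h,z_t)$. Thus $\|R_s-R_t\|$ is the discrepancy of Mohri and Muñoz Medina (2012) between $\mathcal D_s$ and $\mathcal D_t$.

For fixed real weights $w_t$, we use the standard bound
$$\mathbb E\sup_h\Big|\sum_t w_t\big(\ell(h,z_t)-R_t(h)\big)\Big|\le C\sqrt d\,\|w\|_2.\tag{1}$$
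It follows from symmetrization and the entropy integral. Indeed, the $L_2(\mu)$ covering number of the loss class at radius $r\le1$ is at most $(C/r)^{Cd}$ for every probability measure $\mu$ (Dudley, 1978), and we may take $\mu\propto\sum_t w_t^2\delta_{z_t}$.

### 2.2 Problem formulation

At time $t$, the learner selects $h_t\in\mathcal H$, possibly at random, using $z_1,\dots,z_{t-1}$. Its *tracking error* is
$$\mathcal E=\frac1T\sum_{t=1}^T\mathbb E\Big[R_t(h_t)-\inf_hR_t(h)\Big].$$

Fix $p\ge2$ and $\Delta\in(0,1]$. A sequence of distributions is a *rank-$p$ drift* if
$$\|R_{t+1}-R_t\|\le\Delta\ \text{ for all }t,\qquad \dim\operatorname{span}\{R_1,\dots,R_T\}\le p.$$
It is a *mixture drift* if $\mathcal D_t=\sum_{k=1}^p\lambda_{t,k}P_k$ for some distributions $P_k$ and probability vectors $\lambda_t$ with $\|\lambda_{t+1}-\lambda_t\|_1\le\Delta$. Every mixture drift is a rank-$p$ drift.

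Let $\mathcal E^*$ be the minimax tracking error over rank-$p$ drifts, for the worst class of VC-dimension at most $d$. Define $\mathcal E^*_{\rm mix}\le\mathcal E^*$ in the same way for mixture drifts.

The natural baseline is empirical risk minimization (ERM) on the last $m$ examples. By (1), its error is at most $C(\sqrt{d/m}+\Delta m+\sqrt{d/T})$. Optimizing $m$ gives
$$\mathcal E^*\le C\big(\alpha+\sqrt{d/T}\big),\qquad \alpha:=\min\{1,(d\Delta)^{1/3}\}.\tag{2}$$
Our goal is to determine how much the rank assumption improves on (2).

## 3 Known subspace

Suppose first that we are given a space $V$ of bounded functions on $\mathcal H$, of dimension at most $p$, that approximately contains the current risk.

For identified sources and a fixed target, Mansour et al. (2021) showed that $m$ target examples suffice to select among candidates indexed by a cover of the mixture weights, at cost $\widetilde O(\sqrt{p/m})$. We use a version of this selection argument in which the cover has constant resolution. This avoids a logarithmic factor.

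Take a $1/4$-net of the unit sphere of $V$ of size at most $9^p$. For each net point $v$, choose a hypothesis $h$ with $|v(h)|\ge3/4$. The resulting set $S\subseteq\mathcal H$ satisfies
$$\|v\|\le2\max_{h\in S}|v(h)|\qquad\text{for all }v\in V.\tag{3}$$
Given an empirical risk function $\hat f$, let $\mathrm{Select}(V,\hat f)$ be a minimizer of $\max_{h\in S}|v(h)-\hat f(h)|$ over $v\in V$. If $V=\{0\}$, it is $0$.

**Proposition 1.** *Let $\hat f$ be the empirical risk of $m$ independent examples that are independent of $V$, and let $f=\mathbb E\hat f$. Then, given $V$, the function $\hat v=\mathrm{Select}(V,\hat f)$ satisfies*
$$\mathbb E\|\hat v-f\|\le5\operatorname{dist}(f,V)+C\sqrt{p/m}.$$

**Proof.** Let $v\in V$ attain $e=\operatorname{dist}(f,V)$, and let $\zeta=\max_S|\hat f-f|$. The optimality of $\hat v$ gives $\max_S|\hat v-v|\le2(e+\zeta)$. By (3), $\|\hat v-f\|\le5e+4\zeta$. Hoeffding's maximal inequality gives $\mathbb E\zeta\le\sqrt{\ln(2\cdot9^p)/(2m)}$. ∎

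## 4 Unknown subspace

We now turn to the case where the space must be learned from the same stream. Define
$$\tau=\sqrt{pd/T},\qquad \Lambda=\ln(p+\alpha/\tau).$$

**Theorem 2.** *For all $d\ge1$, $p\ge2$, $T\ge1$ and $\Delta\in(0,1]$, up to universal constant factors,*
$$\mathcal E^*\asymp\min\Big\{1,\ \ (d\Delta)^{1/3}+\sqrt{\frac dT},\ \ (p\Delta)^{1/3}+\sqrt{\frac{pd\,\Lambda}{T}}\Big\}.$$

For example, take $p=2$, $\Delta=1/d$ and $T=d^2$. Without the rank assumption the minimax error is a constant, and with it the error is $\Theta(d^{-1/3})$.

The upper bound follows from (2) and Theorem 5. The lower bound is Theorem 7.

### 4.1 SpanTrack algorithm

Divide time into blocks of $m$ rounds. Let $\hat f_b$ be the empirical risk of block $b$, and let $f_b=\mathbb E\hat f_b$. Since $m$ may be much smaller than $d$, a single $\hat f_b$ may be far from $f_b$ in the supremum norm. The algorithm therefore fits a subspace to about $d$ blocks jointly, and uses one further block to locate the current risk in it.

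Put $\beta=1-1/(2d)$. For a tuple $v=(v_1,\dots,v_b)$ of functions on $\mathcal H$, define the norm
$$N_b(v)=\sup_h\Big(\sum_{j\le b}\beta^{\,b-j}v_j(h)^2\Big)^{1/2}.$$

> **Algorithm SpanTrack$(p,m)$.** During blocks 1 and 2, play ERM on all past examples. For each $b\ge1$:
>
> 1. Among tuples $\tilde f=(\tilde f_1,\dots,\tilde f_b)$ of bounded functions spanning at most $p$ dimensions, minimize $N_b(\tilde f-\hat f)$ to within $1/\sqrt m$. Let $V_b$ be the span of the solution.
> 2. Compute $\hat v_b=\mathrm{Select}(V_b,\hat f_{b+1})$.
> 3. Throughout block $b+2$, play a hypothesis minimizing $\hat v_b$ to within $1/\sqrt m$.

Step 1 is a minimum-distance estimate in the sense of Yatracos (1985). It does not try to recover the sources, which need not be identifiable.

The analysis uses two lemmas, proven in Appendix A. The first controls the sampling noise.

**Lemma 3.** *For every $b$, $\ \mathbb E\,N_b(\hat f-f)\le C\sqrt{d/m}$.*

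The second shows that a typical $f_b$ is close to a combination of recent block risks with small coefficients. Let $\delta=\min\{1,\Delta T\}$.

**Lemma 4.** *For a rank-$p$ drift with $n=\lfloor T/m\rfloor$ complete blocks, there are deterministic numbers $\pi_1,\dots,\pi_n\ge0$ with*
$$\sum_{b\le n}\pi_b\le C\Big(n\sqrt{p/d}+\sqrt{np\ln(2+p^2\delta^2m)}\Big)$$
*and the following property. For each $b$, some $\gamma\in\mathbb R^b$ satisfies*
$$\|\gamma\|_2\le\pi_b,\qquad\Big\|f_b-\sum_{j\le b}\gamma_j\beta^{(b-j)/2}f_j\Big\|\le\pi_b\sqrt{d/m}.$$

**Theorem 5.** *On every rank-$p$ drift, SpanTrack$(p,m)$ satisfies*
$$\mathcal E\le C\bigg(\Delta m+\sqrt{\frac pm}+\sqrt{\frac{pd\ln(2+p^2\delta^2m)}{T}}\bigg).\tag{4}$$
*If $\epsilon:=(p\Delta)^{1/3}+\tau\sqrt\Lambda\le1$, then $m=\lceil p/\epsilon^2\rceil$ gives $\mathcal E\le C\epsilon$.*

**Proof.** The true tuple $f$ is feasible in Step 1, so
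$$N_b(\tilde f-f)\le2N_b(\hat f-f)+1/\sqrt m.$$
Take $\gamma$ from Lemma 4. The function $\sum_j\gamma_j\beta^{(b-j)/2}\tilde f_j$ belongs to $V_b$. Applying Cauchy–Schwarz at each $h$, and then Lemma 3, gives
$$\mathbb E\operatorname{dist}(f_b,V_b)\le\pi_b\Big(\mathbb E\,N_b(\tilde f-f)+\sqrt{d/m}\Big)\le C\pi_b\sqrt{d/m}.$$

Let $t$ lie in block $b+2$. Both $\|f_b-f_{b+1}\|$ and $\|f_{b+1}-R_t\|$ are at most $2\Delta m$. Block $b+1$ is independent of $V_b$, so Proposition 1 yields
$$\mathbb E\|\hat v_b-R_t\|\le C\Big(\pi_b\sqrt{d/m}+\Delta m+\sqrt{p/m}\Big).$$
The excess risk at time $t$ is at most $2\|\hat v_b-R_t\|+1/\sqrt m$. By Lemma 4 and $n\le T/m$,
$$\frac mT\sum_{b\le n}\pi_b\sqrt{\frac dm}\le C\bigg(\sqrt{\frac pm}+\sqrt{\frac{pd\ln(2+p^2\delta^2m)}{T}}\bigg).$$
By (1), the first two blocks contribute at most $C(\sqrt{d/T}+\Delta m)$ to $\mathcal E$. This proves (4).

For the stated $m$, we have $\sqrt{p/m}\le\epsilon$, $\Delta m\le2p\Delta/\epsilon^2\le2\epsilon$, and $m\le2T/(d\Lambda)\le3T/d$. Put $y=\alpha^2T/d=p(\alpha/\tau)^2$. If $\alpha=1$, then $\delta^2T/d\le y$. Otherwise, $\delta^2T/d\le\Delta^2T^3/d=y^3$. In both cases $\ln(2+p^2\delta^2m)\le C\Lambda$. ∎

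### 4.2 Unknown rank and drift speed

**Corollary 6.** *A learner that knows neither $p$ nor $\Delta$ can attain the rate of Theorem 2 up to an additive term $C\sqrt{\ln\ln(8T)/T}$.*

**Proof.** Run SpanTrack and sliding-window ERM with all parameters ranging over the powers of two up to $8T$. Rounding parameters upward changes the bounds by constant factors, so one of these $M=O(\ln^2(8T))$ learners attains the rate.

At each round, choose among them by exponential weights, whose expected regret is at most $\sqrt{T\ln M/2}$ (Cesa-Bianchi and Lugosi, 2006). All predictions at time $t$ are independent of $z_t$, so their expected losses equal their expected risks. ∎

### 4.3 Lower bound

The factor $\Lambda$ in Theorem 5 comes from extrapolating beyond the distributions seen so far. It cannot be removed: a rank-$p$ drift can present on the order of $p\Lambda$ successive learning problems, each of which earlier data leave essentially unsolved. The proof is in Appendix B.

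**Theorem 7.** *For all parameters as in Theorem 2,*
$$\mathcal E^*\ge c\min\big\{1,\ \alpha+\sqrt{d/T},\ (p\Delta)^{1/3}+\tau\sqrt\Lambda\big\}.$$
*The same bound holds for $\mathcal E^*_{\rm mix}$ with $\Lambda$ replaced by $\Lambda'=\ln(2+\alpha/\tau)$.*

Thus Theorem 2 also gives the rate for mixture drift whenever $p$ is bounded, or $\alpha/\tau\ge p^{\Omega(1)}$, or the term $(p\Delta)^{1/3}$ dominates. In the remaining cases, our bounds for mixtures differ by a factor $O(\sqrt{\ln p})$.

## 5 Alternative techniques

One approach is to treat the problem as switching among a small pool of experts. For a finite class, the regret against sequences with $s$ switches within a pool of $M$ hypotheses is
$$O\Big(\sqrt{T\big(s\ln(MT)+M\ln|\mathcal H|\big)}\Big)$$
(Bousquet and Warmuth, 2002). Covering the risk functions at accuracy $\epsilon$ gives $s=O(1+T\Delta/\epsilon)$ and $M=(3/\epsilon)^p$. This recovers the long-run rate up to logarithms, but requires a horizon of order $(3/\epsilon)^p\ln|\mathcal H|/\epsilon^2$. Theorem 5 requires only $\widetilde O(pd/\epsilon^2)$.

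A second approach is to run ERM under several weightings of the past examples and select among the results. To analyze it, we use the oracle model of Hazan and Koren (2016), with signed weights allowed. Let $\mathcal H=[2^d]$, $\mathcal Z=\{0,1\}^{\mathcal H}$ and $\ell(h,z)=z(h)$. The learner accesses past examples only through two kinds of query:

- A *value query* $(h,s)$ returns $\ell(h,z_s)$.
- An *ERM query* with real weights $w$ returns the smallest minimizer of $\sum_sw_s\ell(h,z_s)$.

Queries may be adaptive, and other computation is free.

**Theorem 8.** *There are universal constants $c,C>0$ with the following property. Let $d\ge C$ and $\max\{2,T\}\le Q\le e^{cd}$. For every learner making at most $Q$ queries, some mixture drift with two sources forces*
$$\mathcal E\ge c\min\Big\{1,\Big(\frac{d\Delta}{\ln Q}\Big)^{1/3}\Big\}.$$

The proof is in Appendix C. In the example following Theorem 2, polynomially many queries leave an error of $\Omega((\ln d)^{-1/3})$, although $O(d^{-1/3})$ is statistically achievable.

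## 6 Conclusion

We determined the minimax tracking error under low-rank drift up to universal constants. The tolerable drift speed is governed by the rank, and the complexity of the hypothesis set governs the length of the transient. Our algorithm is not computationally efficient, and Theorem 8 shows that this is unavoidable in the ERM oracle model.

Two questions remain. For mixture drift, we do not know whether the $\ln p$ contribution to $\Lambda$ is necessary. Our lower bound on the transient also concerns learners that predict with members of $\mathcal H$, and we have not extended it to improper classifiers.

## Appendix A. Proofs for the algorithm

### A.1 Proof of Lemma 3

Let $I$ be a set of at most $2d$ blocks. For a unit vector $a\in\mathbb R^I$, set
$$Y(a)=\sup_h\sum_{j\in I}a_j(\hat f_j-f_j)(h).$$
By (1), $\mathbb EY(a)\le C\sqrt{d/m}$. Changing one example in block $j$ changes $Y(a)$ by at most $|a_j|/m$. By bounded differences, $Y(a)-\mathbb EY(a)$ is sub-Gaussian with variance proxy at most $1/m$.

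Take a $1/2$-net of the unit sphere with at most $5^{2d}$ points. The Euclidean norm of a vector is at most twice its largest inner product with the net, so
$$\mathbb E\sup_h\Big(\sum_{j\in I}(\hat f_j-f_j)(h)^2\Big)^{1/2}\le2\,\mathbb E\max_{a\in\text{net}}Y(a)\le C\sqrt{d/m}.$$

Now split the blocks $b,b-1,\dots,1$ into consecutive groups of $2d$, numbered $i=0,1,\dots$. The weights in group $i$ are at most $\beta^{2di}\le e^{-i}$. The triangle inequality and $\sum_ie^{-i/2}<\infty$ finish the proof. ∎

### A.2 Proof of Lemma 4

We use a discounted determinant argument, as in Russac et al. (2019).

**Coordinates.** Choose an Auerbach basis of the span of the risks, so that the basis vectors and the coordinate functionals all have norm one. Let $u_b$ be the coordinate vector of $f_b$. Then $\|u_j-u_1\|_2^2\le p\delta^2$, and a function with coordinates $u$ has supremum norm at most $\sqrt p\,\|u\|_2$. Define
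$$G_0=\frac d{pm}I,\qquad G_b=G_0+\sum_{j\le b}\beta^{\,b-j}u_ju_j^\top,\qquad\pi_b^2=u_b^\top G_b^{-1}u_b<1.$$

**Representation.** Put $y=G_b^{-1}u_b$ and $\gamma_j=\beta^{(b-j)/2}u_j^\top y$. Then
$$u_b=\sum_j\gamma_j\beta^{(b-j)/2}u_j+G_0y,\qquad\|\gamma\|_2^2+y^\top G_0y=\pi_b^2.$$
Hence $\|\gamma\|_2\le\pi_b$. The residual function has norm at most
$$\sqrt p\,\|G_0y\|_2=\sqrt{d/m}\,\sqrt{y^\top G_0y}\le\pi_b\sqrt{d/m}.$$

**Sum of the $\pi_b$.** We have $G_b-u_bu_b^\top\succeq\beta G_{b-1}$ and $\det(G_b-u_bu_b^\top)=(1-\pi_b^2)\det G_b$. Since $\ln(1/\beta)\le1/d$,
$$\pi_b^2\le-\ln(1-\pi_b^2)\le\frac pd+\ln\frac{\det G_b}{\det G_{b-1}}.\tag{5}$$

Let $W_b=\sum_{j\le b}\beta^{\,b-j}\le2d$ and $x=2p^2\delta^2m$, so that $W_b\,p\delta^2I\preceq xG_0$. We have
$$u_ju_j^\top\preceq2u_1u_1^\top+2p\delta^2I,$$
and the same holds with $1$ and $j$ exchanged. The exchanged inequality gives $W_bu_1u_1^\top\preceq2(1+x)G_b$. For $b\le b'\le2b$ we have $W_{b'}\le2W_b$, and therefore
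$$G_{b'}\preceq(1+2x)G_0+4W_bu_1u_1^\top\preceq10(1+x)G_b.$$

Summing (5) and applying Cauchy–Schwarz gives
$$\sum_{b<j\le b'}\pi_j\le\sqrt{b\big(bp/d+p\ln(10+10x)\big)}.$$
Sum this over the powers of two $b<n$, with $b'=\min\{2b,n\}$, and add $\pi_1\le1$. ∎

## Appendix B. Proof of Theorem 7

The minimum in the theorem is at most
$$\min\{1,\sqrt{d/T}\}+\min\{\alpha,(p\Delta)^{1/3}\}+\min\{\alpha,\tau\sqrt\Lambda\}.$$
It suffices to prove a lower bound for each term. Each construction draws the whole sequence of distributions at random before the first round. Averaging then yields a fixed hard sequence.

### B.1 The first two terms

This part is the classical hypercube argument, as in Barve and Long (1997).

Let $\mathcal H$ consist of all sign functions on $q\le d$ points, with the zero-one loss. At time $t$, the input $k$ is uniform and its label has mean $a_t\theta_k$. Here $\theta\in\{\pm1\}^q$ is uniform and $0\le a_t\le\epsilon\le1/2$.

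Flipping $\theta_k$ changes the law of one example by at most $3\epsilon^2/q$ in relative entropy. Suppose that $\theta$ has influenced at most $q/(6\epsilon^2)$ past examples. By Pinsker's inequality, the learner then errs on each sign with probability at least $1/4$. If $a_t=\epsilon$, its expected excess risk is at least $\epsilon/4$.

For the first term, take $q=d$ and $a_t\equiv\epsilon=\min\{1/2,\sqrt{d/(6T)}\}$. This sequence has a single source.

For the second term, we use the following *$(\epsilon,L)$-schedule*. The amplitude $a_t$ stays at $\epsilon$ for $L$ rounds, decreases linearly to $0$ in $L$ rounds, increases linearly to $\epsilon$ in $L$ rounds, and repeats. The signs are redrawn whenever $a_t=0$. At least a third of the $T$ rounds lie on a plateau.

Take
$$q=\min\{d,\lfloor p/2\rfloor\},\qquad\epsilon=\tfrac15\min\{1,(q\Delta)^{1/3}\},\qquad L=\lfloor q/(12\epsilon^2)\rfloor.$$
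Each distribution is a mixture of the $2q\le p$ labeled points. The weights move by at most $\epsilon/L\le24\epsilon^3/q\le\Delta$ per round. On a plateau, the current signs have influenced at most $2L\le q/(6\epsilon^2)$ examples. Hence $\mathcal E\ge\epsilon/12\ge c\min\{\alpha,(p\Delta)^{1/3}\}$.

### B.2 A sequence of hidden hypotheses

**Lemma 9.** *Let $d\ge8$ and $n\le2^{d/2}$, and let $L\le\min\{T,d/(10\epsilon^2)\}$ be a positive even integer. Suppose that probability vectors $\lambda^j\in\mathbb R^p$ and vectors $g_j\in[-1,1]^p$, $o_j\in[-3,3]^p$, for $j\in[n]$, satisfy:*

1. *$\langle\lambda^j,g_j\rangle=\epsilon$ and $\sum_{i\le j}\langle\lambda^i,g_j\rangle^2\le2\epsilon^2$;*
2. *$\langle\lambda^j,o_i\rangle+|\langle\lambda^j,g_i\rangle|\le\langle\lambda^j,o_j\rangle+\epsilon/2$ for all $i\ne j$;*
3. *$\|\lambda^j-\lambda^{j-1}\|_1\le\Delta L/2$, where $\lambda^0=\lambda^1$.*

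*Then $\mathcal E^*\ge\frac\epsilon{256}\min\{1,nL/T\}$. If also $\sum_j|g_j(k)|\le2$ for every $k$, the same bound holds for $\mathcal E^*_{\rm mix}$.*

**Proof.** Let $K=2^{\lfloor d/2\rfloor}$ and $\mathcal H=[n]\times[K]$. An example is a vector of losses in $\{0,1\}^{\mathcal H}$. Since $|\mathcal H|\le2^d$, the VC-dimension is at most $d$. Draw $\theta_1,\dots,\theta_n$ independently and uniformly from $[K]$.

For a probability vector $\lambda$, put $\mu_j=\langle\lambda,g_j\rangle/4$. Let $\mathcal D_\lambda$ use each of the following two procedures with probability $1/2$.

- Draw $k\sim\lambda$. Give each hypothesis $(j,r)$ an independent Bernoulli loss of mean $1/2-o_j(k)/8$.
- Draw $\xi\in\{\pm1\}^{\mathcal H}$ with density $\prod_j(1+\mu_j\xi_{j,\theta_j})$ relative to the uniform law. Output the losses $(1-\xi)/2$.

Under the additional assumption we have $\sum_j|\mu_j|\le1/2$, and we use the density $1+\sum_j\mu_j\xi_{j,\theta_j}$ instead. Then $\mathcal D_\lambda$ is affine in $\lambda$, so it is a mixture of $p$ fixed sources with weights $\lambda$.

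With either density, the risk of $(j,r)$ is
$$\frac12-\frac1{16}\big\langle\lambda,\ o_j+\mathbf 1_{\{r=\theta_j\}}\,g_j\big\rangle.\tag{6}$$
As $\lambda$ ranges over the simplex, these functions span at most $p$ dimensions.

Phase $j$ lasts $L$ rounds. During its first half, $\lambda_t$ moves linearly from $\lambda^{j-1}$ to $\lambda^j$, and it stays there during the second half. After phase $n$ it remains constant. Condition 3 and (6) give the required drift bound. In the second half of phase $j$, conditions 1 and 2 show that every hypothesis other than $(j,\theta_j)$ has excess risk at least $\epsilon/32$.

Fix $j$ and condition on all $\theta_i$ with $i\ne j$. Setting $\mu_j=0$ gives a reference law that does not depend on $\theta_j$. With either density, the $\chi^2$-divergence of one example from this law is at most $2\mu_j^2=\langle\lambda,g_j\rangle^2/8$. By convexity and condition 1, the relative entropy of all examples through phase $j$ is at most
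$$\frac{2L}8\sum_{i\le j}\langle\lambda^i,g_j\rangle^2\le\frac{L\epsilon^2}2\le\frac d{20}.$$
Fano's inequality gives, for every round $t$ of phase $j$,
$$\Pr[h_t=(j,\theta_j)]\le\frac{d/20+\ln2}{\ln K}\le\frac12.$$
Each complete phase therefore has average expected excess risk at least $\epsilon/128$. Complete phases cover a fraction at least $\min\{1/2,nL/T\}$ of the rounds. ∎

### B.3 The third term

Set $\epsilon=\frac1{10}\min\{\alpha,\tau\sqrt\Lambda\}$, and let $C_0$ be a large constant. If $d<C_0p$, or $\epsilon\le\sqrt{d/T}$, or $\epsilon\le(p\Delta)^{1/3}$, then Section B.1 already gives a lower bound $c\epsilon$. Assume that none of these holds. Then $10\le\alpha/\epsilon\le d$.

Take $L=2\lfloor d/(20\epsilon^2)\rfloor$. It satisfies
$$\frac d{20\epsilon^2}\le L\le\frac d{10\epsilon^2}\le T,\qquad\frac{\Delta L}2\ge\frac{\alpha^3}{40\epsilon^2}\ge2\alpha.$$

We give two constructions, with the coordinates of $\mathbb R^p$ indexed from $0$. In both, every $\lambda^j$ puts weight at least $1-\alpha$ on coordinate $0$, so condition 3 holds. Both have $n\le p\log_2(2d)\le2^{d/2}$ when $C_0$ is large.

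**Growing amplitudes.** Index the phases lexicographically by $(k,i)$, where $1\le k\le p-1$ and $0\le i\le\log_2(\alpha/\epsilon)$. Set
$$\lambda^{(k,i)}=(1-\epsilon2^i)e_0+\epsilon2^ie_k,\qquad g_{(k,i)}=2^{-i}e_k,\qquad o_{(k,i)}=3(1-2^{-i})e_k-\tfrac32\epsilon i\,\mathbf 1.$$
The entries are in the required ranges because $\epsilon i\le1/2$. Condition 1 and the additional assumption of Lemma 9 follow by summing geometric series.

For condition 2, first compare phase $(k,i)$ with $(k,i')$, and put $s=i-i'\ne0$. The condition reads
$$2^{s+1}-\tfrac32s-\tfrac52\ge0.$$
The left side is convex and vanishes at $s=\pm1$, so this holds for every nonzero integer $s$. For $(k',i')$ with $k'\ne k$, the left side of condition 2 is nonpositive, while
$$\langle\lambda^{(k,i)},o_{(k,i)}\rangle=\epsilon\big(3(2^i-1)-\tfrac32i\big)\ge0.$$
This construction has $n\ge(p-1)\log_2(\alpha/\epsilon)$.

**Shrinking supports.** Suppose $p\ge9$, and let $q=4^l$ be the largest power of four with $2q+1\le p$. Let $M$ be the $4\times4$ Sylvester–Hadamard matrix, and let $M'=\mathbf 1\mathbf 1^\top-2I_4$. Each is a sign matrix with orthogonal rows. Every row of $M$ has inner product $\pm2$ with every row of $M'$.

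For the levels $i=l,l-1,\dots,1$, in this order, list the $q$ rows of
$$I_{4^{l-i}}\otimes M'\otimes M^{\otimes(i-1)}.$$
Call the resulting vectors $\sigma_1,\dots,\sigma_n$, where $n=ql\ge cp\ln p$. A vector $\sigma_j$ at level $i$ has $s_j=4^i$ nonzero entries, all equal to $\pm1$. Vectors at the same level are orthogonal. For levels $i<i'$, the $i$th tensor factor from the right contributes $\pm2$ to the inner product. Each factor to its right contributes at most $4$ in absolute value, and each factor to its left at most $1$. Thus
$$|\langle\sigma_j,\sigma_{j'}\rangle|\le\tfrac12\min\{s_j,s_{j'}\}\qquad(j\ne j').\tag{7}$$

Label $2q$ of the nonzero coordinates of $\mathbb R^p$ by pairs $(k,\pm1)$ with $k\in[q]$. Set $o_j=0$ and $g_j(k,\pm1)=\pm\sigma_j(k)$, with $g_j$ zero elsewhere. Let
$$\lambda^j=(1-\epsilon)e_0+\frac\epsilon{s_j}\sum_{k:\,\sigma_j(k)\ne0}e_{(k,\sigma_j(k))}.$$
Then $\langle\lambda^j,g_{j'}\rangle=\epsilon\langle\sigma_j,\sigma_{j'}\rangle/s_j$, so (7) gives condition 2. By Parseval's identity, a whole level with support size $s$ contributes $\epsilon^2s_j/s$ to the sum in condition 1. Only levels with $s\ge s_j$ occur up to phase $j$, so that sum is at most $4\epsilon^2/3$.

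**Combining the constructions.** The longer of the two has $n\ge cp\ln(p\alpha/\epsilon)$. Since $\epsilon\le\tau\sqrt\Lambda$,
$$\Lambda\le\ln\big(p+(\alpha/\epsilon)\sqrt\Lambda\big)\le\ln(p\alpha/\epsilon)+\sqrt\Lambda,$$
and hence $\Lambda\le2\ln(p\alpha/\epsilon)+1$. It follows that
$$\frac{nL}T\ge c\,\frac{\tau^2\Lambda}{\epsilon^2}\ge c.$$
Lemma 9 gives $\mathcal E^*\ge c\epsilon$.

For mixture drift, define $\epsilon$ using $\Lambda'$ and use only the first construction. The same calculation gives $\Lambda'\le2\ln(2\alpha/\epsilon)+1$. Thus $nL/T\ge c$ and $\mathcal E^*_{\rm mix}\ge c\epsilon$. ∎

## Appendix C. Proof of Theorem 8

Write $N=2^d$ and $\xi_t(h)=1-2\ell(h,z_t)$. For a small constant $c_1\le1/2$, set
$$\epsilon=c_1\min\{1,(d\Delta/\ln Q)^{1/3}\},\qquad L=\lceil\epsilon/\Delta\rceil.$$
Use the $(\epsilon,L)$-schedule of Section B.1 with a single sign $\theta_t$, redrawn whenever $a_t=0$.

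Choose $h^*$ uniformly from $\{N/2+1,\dots,N\}$. For $h\ne h^*$, the $\xi_t(h)$ are independent uniform signs. Given the signs $\theta_t$, the variables $X_t=\xi_t(h^*)$ are independent with means $a_t\theta_t$.

This is a mixture of two sources, which fix $\xi(h^*)$ to $+1$ and to $-1$. Its weights move by at most $\epsilon/L\le\Delta$ per round. On a plateau with $\theta_t=1$, every $h\ne h^*$ has excess risk $\epsilon/2$.

We first show that $X$ rarely falls in a fixed halfspace of small uniform measure. The proof separates large and small coefficients, as in Montgomery-Smith (1990).

**Lemma 10.** *Let $k=\lfloor d/8\rfloor\ge1$. If $\{x\in\{\pm1\}^T:\langle w,x\rangle>r\}$ has uniform measure at most $e^{-d/2}$, then*
$$\Pr[\langle w,X\rangle>r]\le2\exp\Big(-\frac k{72(1+3L\epsilon^2)}\Big).$$

**Proof.** If $T<k$, add independent uniform coordinates of weight zero. Let $I$ index the $k$ largest $|w_t|$, and put
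$$W=\sum_{t\in I}|w_t|,\qquad\omega=\min_{t\in I}|w_t|,\qquad\sigma^2=\sum_{t\notin I}w_t^2.$$
A uniform $x$ satisfies $\langle w,x\rangle\ge W$ with probability at least $2^{-k-1}>e^{-d/2}$. Hence $r\ge W$.

Suppose $\sigma^2\ge2k\omega^2$. Greedily split the coordinates outside $I$ into $k$ groups, each of squared weight at least $\sigma^2/(2k)$. By Paley–Zygmund and symmetry, a Rademacher sum is at least half its standard deviation with probability at least $3/32$. So a uniform $x$ satisfies $\langle w,x\rangle\ge W+\sigma\sqrt k/3$ with probability at least $(3/64)^k>e^{-d/2}$. Thus $r\ge W+\sigma\sqrt k/3$.

If instead $\sigma^2<2k\omega^2$, then $\omega k/4\ge\sigma\sqrt k/6$. In both cases,
$$r\ge W-\omega k/4+\sigma\sqrt k/6.\tag{8}$$

Given the signs $\theta_t$, each $X_t$ takes either value with probability at least $1/4$. By Hoeffding's inequality, except with probability $e^{-k/32}$, at least $k/8$ coordinates in $I$ disagree with the sign of their weight. On that event,
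$$\sum_{t\in I}w_tX_t\le W-\omega k/4.$$

It remains to bound $\sum_{t\notin I}w_tX_t$. Given the signs, its centered part is sub-Gaussian with variance proxy $\sigma^2$. Its conditional mean is a Rademacher sum over the independently drawn signs. Each sign lasts at most $3L$ rounds, so by Cauchy–Schwarz the squared coefficients of that sum total at most $3L\epsilon^2\sigma^2$. The whole sum is therefore sub-Gaussian with variance proxy $(1+3L\epsilon^2)\sigma^2$. It exceeds $\sigma\sqrt k/6$ with probability at most $\exp(-k/(72(1+3L\epsilon^2)))$. Combining this with (8) proves the lemma. ∎

We have $L\epsilon^2\le c_1^3d/\ln Q+1$ and $\ln Q\le cd$. For small enough $c_1$ and $c$, the bound of Lemma 10 is at most $2Q^{-10}$.

Consider a *reference run* of the learner, with the same internal randomness, in which $X$ is replaced by fresh uniform signs. Its entire loss table is uniform, so this run is independent of $(h^*,X)$. We exclude three events.

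1. **The reference run touches $h^*$.** It queries, receives or plays at most $Q+T\le2Q$ hypotheses. These include $h^*$ with probability at most $4Q/N$.

2. **A large halfspace is missed.** Halfspaces in $\mathbb R^T$ have VC-dimension $T+1$. By the ε-net theorem (Haussler and Welzl, 1987), with probability at least $0.99$ the vectors $\xi(h)$, $h\le N/2$, meet every halfspace of uniform measure greater than $CT\ln N/N$. This threshold is at most $e^{-d/2}$ under our assumptions.

3. **The hidden hypothesis wins a query.** For an ERM query $w$ of the reference run, padded with zeros, consider the event
$$\langle w,X\rangle>\max_{h\le N/2}\langle w,\xi(h)\rangle.$$
This halfspace is independent of $X$. Outside the second event, it has uniform measure at most $e^{-d/2}$. By Lemma 10, the probability that the second event fails to occur and some query has this property is at most $2Q^{-9}$.

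With probability at least $0.9$, none of these events occurs. Since ties favor smaller indices, $h^*$ then answers no reference query on either loss table. The two tables agree outside $h^*$, so by induction the real and reference runs coincide. In particular, the learner never plays $h^*$.

On each plateau round, we therefore have $\theta_t=1$ and $h_t\ne h^*$ with probability at least $0.4$. Excess risks are nonnegative, and at least a third of the rounds lie on a plateau. Hence $\mathcal E\ge\epsilon/15$. ∎
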